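# WHAT QUERY SYNTHESIS ACHIEVES WITH A MEANINGLESS ORACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Influence-guided query synthesis optimizes a feature vector for a requested label, calls an oracle, and trains on the result even when the request is refused. We ask what this protocol can achieve if the answers are random or adversarial. For a regularized linear head on $d$ features, we show that a synthesizer can, in effect, choose each feature after seeing its label. This costs $d-1$ extra queries for squared loss. For logistic loss, it succeeds unless a final batch of records is linearly separable, and this exception cannot be removed. We then limit the mean squared feature norm and determine the asymptotic minimax reference loss for ridge regression by a water-filling formula. Adversarial signs are no worse than fair coins. With a large enough norm budget, they are no worse than signs chosen by the synthesizer. The protocol can therefore transfer a fit to the reference set into the predictor without acquiring any information from the oracle.

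## 1 INTRODUCTION

Active learning is usually judged by how fast error falls as labels are bought. Influence-guided Molecular Query Synthesis (iMQS; Anonymous, 2027) has three ingredients that complicate this reading. Its search is guided by a labeled reference set. It trains on the optimized latent vector, which need not be the encoding of the evaluated molecule. It also keeps every label, whether or not it matches the request.

The iMQS analysis fixes the predictor's body, considers one query, and charges label disagreement as an error. Over a whole budget, however, later queries can change what earlier records mean to the fit. This raises our question: **which predictors can a synthesizer force when it controls the features, cannot predict the labels, and may discard nothing?**

We give two answers. With unrestricted feature norms, the synthesizer can simulate seeing each label in advance (Theorem 4.1). This holds with an intercept and nonnegative features. With restricted norms, we find the best reference loss that a ridge head can guarantee (Theorem 4.3). A lower bound for noise labels holds at every sample size, and a deterministic strategy matches it asymptotically against every sign sequence.

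These results concern the protocol with a fixed body. Our strategies differ from the iMQS search rule, and we do not claim that they explain its reported gains.

## 2 RELATED WORK

**Teaching and poisoning.** Liu & Zhu (2016) determine teaching dimensions of regularized linear learners. Lu et al. (2023) characterize the linear models reachable by poisoning, through the inner product of the target with its clean gradient. Both let the teacher choose labels. Clean-label attackers instead know the labeling function (Blum et al., 2021). Optimized training data can also program models in practice (Wang et al., 2018; Thrush et al., 2026). Our guarantees need neither control nor advance knowledge of individual labels.

**Moving a least-squares fit.** Adding an arbitrary positive semidefinite penalty keeps a least-squares estimate within a known ellipsoid (Chamberlain & Leamer, 1976; Leamer, 1982). This corresponds to an oracle that always answers zero. We determine how much further nonzero but meaningless labels allow the fit to move.

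**Adaptive designs.** Adaptive covariates can make least squares inconsistent (Lai & Wei, 1982), while log-determinant inequalities limit its self-normalized error (Abbasi-Yadkori et al., 2011). Closest to our second construction, Chen et al. (2026, Theorem 7) make the expected squared self-normalized norm of a coin-flip sum nearly $T$ in $T$ steps, in dimension at least two. Their result concerns the size of that sum. We optimize a prescribed loss of the fitted head, under a norm budget and adversarial labels, with matching constants.

## 3 SYNTHESIZING QUERIES FOR AN UNKNOWN LABEL

### 3.1 Preliminaries

In round $t=1,\dots,T$, the synthesizer chooses a head input $x_t$. The oracle then returns $y_t$, which may depend on the entire history, including $x_t$. Every query is assumed to be answered. With initial records $\mathcal D_0$, $n=|\mathcal D_0|$, and $\lambda>0$, the final head is

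$$\widehat\theta=\arg\min_\theta\Big\{F_0(\theta)+\frac1T\sum_{t=1}^T\ell(\theta^\top x_t,y_t)\Big\},\qquad F_0(\theta)=\frac1T\sum_{(x,y)\in\mathcal D_0}\ell(\theta^\top x,y)+\frac{n+T}{2T}\lambda\|\theta\|^2.\tag{1}$$

This is the iMQS head objective multiplied by $(n+T)/T$. The loss is squared, $\ell(a,y)=(a-y)^2/2$, or logistic, $\ell(a,y)=\log(1+e^{-ya})$ with $y=\pm1$. A two-class softmax head reduces to the logistic case with $\lambda$ halved. We write $\|\theta\|_W^2=\theta^\top W\theta$.

**Cone model.** Here $x=(\phi,1)$ and $\theta=(w,c)$. The feature $\phi$ is any point of an open cone $\mathcal K\subseteq\mathbb R^d$, $d\ge2$, and labels lie in a known bounded set. Call $u\neq0$ *mixed* if it is orthogonal to some nonzero vector of $\mathcal K$. For example, a ReLU layer with a full-row-rank weight matrix and unconstrained latent input covers the positive orthant. For that cone, mixed means having entries of both signs.

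**Power model.** Here $x_t\in\mathbb R^d$ is arbitrary, the loss is squared, and every run must satisfy $\frac1T\sum_t\|x_t\|^2\le P$, where $P>0$.

### 3.2 Placing a record after its label is known

In the cone model, fix a mixed direction $u$ and split the budget as $T=k+p$, with $p\ge d-1$. A *placement rule* is a sequence of bounded real functions $m_t=m_t(y_1,\dots,y_t)$, $t\le k$. It states the value of $u^\top\phi_t$ that we would have liked, given the label $y_t$. Its *hindsight head* is $\bar\theta=(\bar su,\bar c)$, where

$$(\bar s,\bar c)=\arg\min_{s,c}\Big\{F_0(su,c)+\frac1T\sum_{t\le k}\ell(sm_t+c,y_t)\Big\}.\tag{2}$$

Algorithm 1 stores the values $m_t$ in successive digits of a small tilt of $u$. Its final batch confines the weights to the tilted direction.

> **Algorithm 1** Delayed placement
>
> **Require:** a unit vector $e\in\mathcal K\cap u^\perp$; scales $R,\rho$; vectors $e_1,\dots,e_p\in\mathcal K\cap u^\perp$ with $e^\top e_j=1$, any $d-1$ of them linearly independent
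>
> 1. Set $\beta_0=0$.
> 2. For $t\le k$, query $\phi_t=R^t(e-\beta_{t-1}u/\|u\|^2)$, observe $y_t$, and set $\beta_t=\beta_{t-1}+m_tR^{-t}$.
> 3. For $j\le p$, query $\phi_{k+j}=\rho(e_j-\beta_ku/\|u\|^2)$.

Generic points near $e$ in $\{v\in u^\perp:e^\top v=1\}$ can serve as the $e_j$.

### 3.3 Queries under a power budget

In the power model, write $\nabla F_0(\theta)=H\theta-b$, where $H\succeq\lambda I$. Define

$$q(\theta)=\theta^\top(H\theta-b),\qquad V(\theta)=\|\theta-\theta_V\|_S^2,\quad S\succeq0.$$

Every squared reference loss has the form $V$ after its minimum is subtracted. For a multiplier $\mu>0$, put $B_\mu=H+\mu S$ and

$$Q_t(\theta)=q(\theta)+\frac1T\sum_{i\le t}\theta^\top x_i(\theta^\top x_i-y_i),\qquad J_t=\mu V+Q_t,\qquad \vartheta_t=\arg\min J_t.\tag{3}$$

One further query moves the head close to any point with $Q_t<0$, almost regardless of its label (Lemma A.2). Thus $J_t$ is the Lagrangian for the best head that is one query away. Set

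$$\xi_t=x_t/\sqrt T,\qquad C_t=B_\mu+\sum_{i\le t}\xi_i\xi_i^\top,\qquad h_t=\xi_t^\top C_{t-1}^{-1}\xi_t.$$

Our strategy spends almost all its queries at nearly equal leverage $h_t$, subject to

$$\xi_t^\top\vartheta_{t-1}=0,\qquad \xi_t^\top C_{t-1}^{-1}\nabla V(\vartheta_{t-1})=0.\tag{4}$$

These queries have zero prediction and zero influence score at the auxiliary head $\vartheta_{t-1}$. The increments of $\min J_t$ and $V(\vartheta_t)$ then depend on $y_t$ only through $y_t^2$. The last query moves the actual head to the auxiliary one.

## 4 THEORETICAL ANALYSIS

**Theorem 4.1.** *In the cone model, fix a mixed $u$, a placement rule, and $\varepsilon>0$. There are scales $R,\rho$ for which all queries of Algorithm 1 lie in $\mathcal K$ and the following hold for every label sequence.*

*(i) For squared loss, $\|\widehat\theta-\bar\theta\|\le\varepsilon$.*

*(ii) For logistic loss, $\|\widehat\theta-\bar\theta\|\le\varepsilon$ unless the last $p$ records are strictly linearly separable.*

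*For fair-coin labels and $p=4d$, the exception in (ii) has probability at most $e^{-d/2}$. In general, no strategy achieves the conclusion of (ii) for all label sequences.*

A *teaching set* for $\theta^*$ is a finite list of records that yields $\theta^*$ when substituted for the queries in (1), keeping $F_0$ and the weight $1/T$.

**Corollary 4.2.** *Let $\theta^*=(w^*,c^*)$ with $w^*$ mixed.*

*(a) Given a teaching set for $\theta^*$ and $\varepsilon>0$, some strategy achieves $\|\widehat\theta-\theta^*\|\le\varepsilon$ whenever the first $k$ answers contain the teaching set's labels as a submultiset. For logistic loss, the exception above applies.*

*(b) Take squared loss and bounded i.i.d. labels, each independent of its query, with mean $0$ and variance $\sigma^2>0$. Fix $d$ and $\mathcal D_0$, and let $T\to\infty$. Some strategy achieves $\widehat\theta\to\theta^*$ in probability if and only if*

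$$\lambda\|\theta^*\|^2+\lambda^2(c^*)^2\le\sigma^2/4.\tag{5}$$

**Interpretation.** The oracle decides how often each label occurs. The synthesizer decides, in effect, which feature receives it. No individual request has to be granted.

To state the result for bounded power, let $\nu=\min(d,T)$ and let $\eta_1\le\dots\le\eta_d$ be the eigenvalues of $B_\mu$. Choose the water level $\tau$ so that $\sum_{i\le\nu}(\tau-\eta_i)_+=P$. For $\sigma>0$, define

$$\Gamma(\mu)=\sum_{i\le\nu}\Big(\log\frac\tau{\eta_i}\Big)_+,\qquad G(\mu)=\min_\theta\Big\{V(\theta)+\frac{q(\theta)}\mu\Big\}-\frac{\sigma^2}{4\mu}\big(1-e^{-\Gamma(\mu)/T}\big),\qquad V^*=\sup_{\mu>0}G(\mu).\tag{6}$$

Write $\mathbb E_t$ for expectation given the history through $x_t$.

**Theorem 4.3.** *Consider the power model.*

*(i) If $\mathbb E_ty_t=0$ and $\mathbb E_ty_t^2\le\sigma^2$, then every strategy, possibly randomized, has $\mathbb EV(\widehat\theta)\ge V^*$.*

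*(ii) Let $\nu\to\infty$, $P\to\infty$, and $\log P=o(T)$, with $\lambda,\sigma$ fixed and $\|H\|,\|S\|,\|b\|,\|\theta_V\|$ bounded. There is a deterministic strategy with*

$$\mathbb EV(\widehat\theta)\le V^*+o(1),$$

*uniformly over oracles with $\mathbb E_ty_t^2=\sigma^2$ and $\mathbb E_ty_t^4$ at most a fixed constant. In particular, $V(\widehat\theta)\le V^*+o(1)$ for every label sequence in $\{\pm\sigma\}^T$.*

**Corollary 4.4.** *Let $U(a)=\min\{V(\theta):q(\theta)\le a\}$, and take the regime of Theorem 4.3(ii).*

*(a) Any features and any labels in $[-\sigma,\sigma]$ give $V(\widehat\theta)\ge U(\sigma^2/4)$. If $(\nu/T)\log(P/\nu)\to\infty$, then $V^*=U(\sigma^2/4)+o(1)$.*

*(b) If $\nu\log(1+P/(\nu\lambda))=o(T)$, then $V^*=U(0)+o(1)$.*

**Interpretation.** The minimax loss is $V^*+o(1)$, and fair coins are an asymptotically worst oracle. The formula interpolates between the Chamberlain–Leamer ellipsoid $\{q\le0\}$ and full control of labels in $[-\sigma,\sigma]$. When $d$ is proportional to $T$, the worst $\pm\sigma$ oracle matches the best one as soon as $P/d\to\infty$, however slowly. In fixed dimension, subexponential power gains nothing over $U(0)$.

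## 5 EXAMPLES

**Noise labels can carry the reference fit.** iMQS uses $\lambda=0.01$ and standardized responses. With $\sigma=1$, condition (5) includes every head of norm at most $4.9$. Suppose a head fitted to the reference set lies in this range and has mixed weights. Corollary 4.2(b) reproduces it, and hence its test error, from pure noise as $T\to\infty$. No reference record enters the training set.

**Features of ordinary size suffice in high dimension.** Take no initial data, $S=I$, $\|\theta_V\|=\sigma=1$, and $d=T=P$. Feature entries then have mean square at most one. Formula (6) gives

$$V^*=\sup_{\mu>0}\Big\{\frac\lambda{\lambda+\mu}-\frac1{4\mu(1+\lambda+\mu)}\Big\}.$$

At $\lambda=0.01$, the expression in braces is at most $(0.04\mu-0.9596)_+/(4\mu^2)<1.05\times10^{-4}$. As $T\to\infty$, the loss therefore falls from $V(0)=1$ to below $1.1\times10^{-4}$, whichever signs the oracle returns.

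## 6 CONCLUSION

A synthesizer with free features and a labeled reference set can improve a predictor using an oracle that carries no information. Falling test error under this protocol therefore does not by itself show that the acquired labels were informative. Two controls would test this directly: rerunning acquisition with noise labels, and training on the initial and reference sets together.

Theorem 4.1 uses exponentially large features. Theorem 4.3 has no intercept or cone constraint, and its upper bound is asymptotic. The exact value for logistic loss at finite power, and the effect of retraining the body, remain open.

## A DERIVATION OF THE POWER-LIMITED QUERIES

This appendix uses the notation of Section 3.3. The first three lemmas adapt standard calculations. The fourth constructs the queries.

**Lemma A.1** (Recursive least squares). *With $\pi_t=\xi_t^\top\vartheta_{t-1}$,*

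$$\vartheta_t-\vartheta_{t-1}=\Big(\frac{y_t}{2\sqrt T}-\pi_t\Big)\frac{C_{t-1}^{-1}\xi_t}{1+h_t},\qquad \min J_t-\min J_{t-1}=\frac{\pi_t^2-\pi_ty_t/\sqrt T}{1+h_t}-\frac{y_t^2}{4T}\frac{h_t}{1+h_t}.\tag{7}$$

*Also $\det C_t=(1+h_t)\det C_{t-1}$ and $C_{t-1}^{-1}-C_t^{-1}=C_{t-1}^{-1}\xi_t\xi_t^\top C_{t-1}^{-1}/(1+h_t)$.*

*Proof.* The matrix identities are the rank-one update formulas. Completing squares gives

$$J_t(\theta)=\min J_{t-1}+\|\theta-\vartheta_{t-1}\|_{C_{t-1}}^2+\Big(\xi_t^\top\theta-\frac{y_t}{2\sqrt T}\Big)^2-\frac{y_t^2}{4T}.$$

The sum of the two squares is minimized at the stated $\vartheta_t$, where it equals $(\pi_t-y_t/(2\sqrt T))^2/(1+h_t)$. □

**Lemma A.2** (Closing query; cf. Chamberlain & Leamer, 1976). *Write $Q_{T-1}(\theta)=\theta^\top(W\theta-b')$, where $W=H+\sum_{t<T}\xi_t\xi_t^\top$. If $Q_{T-1}(\theta')<0$, then the query $\xi_T=(b'-W\theta')/\sqrt{-Q_{T-1}(\theta')}$ gives $\|\widehat\theta-\theta'\|_W\le|y_T|/(2\sqrt T)$.*

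*Proof.* By construction, $(W+\xi_T\xi_T^\top)\theta'=b'$. The normal equations then give

$$\widehat\theta-\theta'=\frac{y_T}{\sqrt T}\frac{W^{-1}\xi_T}{1+h},\qquad h=\xi_T^\top W^{-1}\xi_T.$$

Take the $W$-norm and use $\sqrt h/(1+h)\le1/2$. □

**Lemma A.3** (Water-filling; cf. Cover & Thomas, 2006). *Over $M\succeq0$ with rank at most $\nu$ and trace at most $P$, the maximum of $\log\det(I+B_\mu^{-1}M)$ is $\Gamma(\mu)$. It is attained by $M=\Pi(\tau I-B_\mu)_+$, where $\Pi$ projects onto the span of any orthonormal eigenvectors for $\eta_1,\dots,\eta_\nu$.*

*Proof.* Write $M=OXO^\top$, where $O$ has $\nu$ orthonormal columns and $O^\top B_\mu^{-1}O$ is diagonal with decreasing entries. By interlacing, its $i$th entry is at most $1/\eta_i$. Hadamard's inequality bounds the determinant by $\prod_i(1+X_{ii}/\eta_i)$. Its logarithm is concave, and the optimality conditions under $\sum_iX_{ii}\le P$ give $X_{ii}=(\tau-\eta_i)_+$. The stated $M$ attains equality. □

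**Lemma A.4** (Equal leverage under online constraints). *Let $M'\succeq0$ have rank at most $T$ and trace at most $P$. Put $L=\log(1+P/\lambda)$ and $g=T^{-1}\log\det(I+B_\mu^{-1}M')$, and let $N\le T-2$. Suppose two arbitrary vectors are revealed before each round $t\le N$. One can choose $\xi_t$ orthogonal to both, so that*

$$\sum_{t\le N}\xi_t\xi_t^\top\preceq M',\qquad |\log(1+h_t)-g|\le\frac{4L}{T-N-1}.$$

*Proof.* Before round $t$, maintain a matrix $Z$ with $j=T-t+1$ columns such that $C_{t-1}+ZZ^\top=B_\mu+M'$. The rank assumption allows this initially. The matrix $K=I_j+Z^\top C_{t-1}^{-1}Z$ has eigenvalues in $[1,e^L]$ and determinant $\det(B_\mu+M')/\det C_{t-1}$. Put $g_j=j^{-1}\log\det K\in[0,L]$, so that $g_T=g$.

Choose a subspace $E\subset\mathbb R^j$ of dimension $j-2$ whose image under $Z$ is orthogonal to the two vectors. Let $K_E$ be the compression of $K$ to $E$. The geometric mean of its eigenvalues lies between their extremes, so it equals $\omega^\top K\omega$ for some unit $\omega\in E$. Set $\xi_t=Z\omega$. Multiplying $Z$ by an orthonormal basis of $\omega^\perp$ restores the invariant, which proves the first claim.

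Now $1+h_t=\omega^\top K\omega$, and interlacing gives $jg_j-2L\le\log\det K_E\le jg_j$. Hence

$$|\log(1+h_t)-g_j|\le\frac{2L}{j-2}.$$

Since $(j-1)g_{j-1}=jg_j-\log(1+h_t)$, it follows that $|g_{j-1}-g_j|\le 2L/((j-1)(j-2))$. Telescoping gives $|g_j-g|\le2L/(j-1)$. Combine the two bounds and use $j\ge T-N+1$. □

## B PROOFS AND SUPPORTING ANALYSIS

### B.1 Proof of Theorem 4.1

**The tilt records the placements.** Let $|m_t|\le A$. Then $|\beta_t|\le A/(R-1)$, so all queries lie in the open cone $\mathcal K$ for large $R$. For $u'=u+\beta_ke$ and $t\le k$,

$$u'^\top\phi_t=R^t(\beta_k-\beta_{t-1})=m_t+\sum_{t<i\le k}m_iR^{t-i}=m_t+O(1/R).\tag{8}$$

Let $F_k$ be objective (1) with the last $p$ terms omitted, and let $(s^\circ,c^\circ)$ minimize $F_k(su',c)$. Both this function and the objective in (2) are at least $\lambda(s^2\|u\|^2+c^2)/2$ and are bounded at the origin. Their minimizers therefore lie in a bounded set independent of $R$ and the labels. On this set they differ by $O(1/R)$, by (8) and $u'=u+O(1/R)$. Strong convexity gives

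$$(s^\circ u',c^\circ)=\bar\theta+O(R^{-1/2}),$$

uniformly over labels. Fix $R$ so that this error is at most $\varepsilon/2$.

**The final batch enforces the tilt.** Write $w=su'+w^\perp$ with $w^\perp\in u^\perp$, and put $\zeta=\rho w^\perp+ce\in u^\perp$. Since $u'^\top\phi_{k+j}=0$ and $e^\top e_j=1$, the prediction on record $k+j$ is $\zeta^\top e_j$. In the coordinates $(s,c,\zeta)$, objective (1) is

$$F_k\Big(su'+\frac{\zeta-ce}\rho,\,c\Big)+D(\zeta),\qquad D(\zeta)=\frac1T\sum_{j\le p}\ell(\zeta^\top e_j,y_{k+j}).\tag{9}$$

For squared loss, $D$ is coercive on $u^\perp$, uniformly over the bounded labels, because the $e_j$ span $u^\perp$.

For logistic loss, $D$ is coercive unless some $\zeta\ne0$ satisfies $y_{k+j}\zeta^\top e_j\ge0$ for all $j$. At most $d-2$ of these inequalities can be equalities, and the corresponding $e_j$ are independent. A small perturbation of $\zeta$ therefore makes all of them strict, which is the excluded case. There are finitely many label patterns, so coercivity is again uniform.

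Let $\zeta^\circ$ minimize $D$. With $R$ fixed, $F_k$ is Lipschitz on bounded sets, uniformly over labels. Comparing the minimizer of (9) with $(s^\circ,c^\circ,\zeta^\circ)$ gives

$$F_k(\widehat\theta)+D(\widehat\zeta)\le F_k(s^\circ u',c^\circ)+D(\zeta^\circ)+O(1/\rho).$$

Both terms on the left are nonnegative and coercive. Thus $\widehat\theta$ and $\widehat\zeta$ are bounded, and $\widehat w^\perp=O(1/\rho)$. Since $D(\widehat\zeta)\ge D(\zeta^\circ)$, we obtain $F_k(\widehat su',\widehat c)\le F_k(s^\circ u',c^\circ)+O(1/\rho)$. Strong convexity yields $\widehat\theta=(s^\circ u',c^\circ)+O(\rho^{-1/2})$. Taking $\rho$ large proves (i) and (ii).

**Probability of the exception.** Cover (1965) shows that $p$ vectors in $\mathbb R^{d-1}$, any $d-1$ of them independent, admit exactly $2\sum_{i=0}^{d-2}\binom{p-1}i$ sign patterns strictly separable through the origin. By the prediction formula preceding (9), the exception has probability $\Pr\{\mathrm{Bin}(p-1,\frac12)\le d-2\}$. For $p=4d$, Hoeffding's inequality bounds this by $\exp(-2(d+\frac32)^2/(4d-1))\le e^{-d/2}$.

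**Necessity of an exception.** Take $\mathcal D_0=\emptyset$, $k\ge1$, and $m_t=y_t$. Stationarity of (2) in $s$ expresses $\lambda\|u\|^2\bar s$ as a sum of positive terms. Hence $\bar s\ge s_0>0$ over the finitely many label sequences. Against any strategy, let the oracle choose $y_t$ with $y_tu^\top\phi_t\le0$. Stationarity of (1) makes $\widehat w$ a positive combination of the $y_t\phi_t$, so $u^\top\widehat w\le0$. Thus $\|\widehat\theta-\bar\theta\|\ge s_0\|u\|$. □

### B.2 Proof of Corollary 4.2

Take $u=w^*$. By Theorem 4.1 and strong convexity, reaching $\theta^*$ only requires making the gradient of (2) small at $(1,c^*)$.

(a) If $y_t$ matches an unused teaching record $(\phi,y)$, mark that record as used and set $m_t=u^\top\phi$. Once all records are used, their terms together with $F_0$ have zero gradient at $(1,c^*)$. For unmatched answers, set $m_t=y_t-c^*$ under squared loss, which contributes zero gradient. Under logistic loss, set $m_t=Ay_t$, which contributes $O(Ae^{-A})$, and take $A$ large.

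(b) Here $\nabla F_0(\theta)\to\lambda\theta$ uniformly on bounded sets. Under (5), choose $\alpha\in[0,\frac12]$ with $\alpha(1-\alpha)\sigma^2=\lambda\|\theta^*\|^2+\lambda^2(c^*)^2$. Take $p=d-1$, $r_t=\alpha y_t+\lambda c^*$, and $m_t=y_t-c^*-r_t$. At $(1,c^*)$, the derivatives $\partial_c$ and $\partial_s+c^*\partial_c$ of (2) are

$$\partial_cF_0(\theta^*)-\frac1T\sum_{t\le k}r_t,\qquad \theta^{*\top}\nabla F_0(\theta^*)-\frac1T\sum_{t\le k}r_t(y_t-r_t).$$

Both tend to zero by the law of large numbers. Apply Theorem 4.1 with $\varepsilon=1/T$.

Conversely, for any strategy let $r_t=y_t-\widehat\theta^\top x_t$, and let bars denote averages over $t\le T$. Stationarity and Jensen's inequality give $\bar r=\partial_cF_0(\widehat\theta)$ and

$$\widehat\theta^\top\nabla F_0(\widehat\theta)=\overline{r(y-r)}=\tfrac14\overline{y^2}-\overline{(r-y/2)^2}\le\tfrac14\overline{y^2}-(\bar r-\bar y/2)^2.$$

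If $\widehat\theta\to\theta^*$ in probability, the limit of this inequality is (5). □

### B.3 Proof of Theorem 4.3(i)

Fix $\mu>0$. Taking the inner product of the stationarity condition for (1) with $\widehat\theta$ gives $Q_T(\widehat\theta)=0$. Hence $\mu V(\widehat\theta)\ge\min J_T$.

The power bound makes $\xi_t$ bounded and $\pi_t$ square-integrable. The term in (7) that is linear in $y_t$ therefore has mean zero. Dropping $\pi_t^2$ and summing,

$$\mu\,\mathbb EV(\widehat\theta)\ge\min J_0-\frac{\sigma^2}4\,\mathbb E\Big[1-\frac1T\sum_t\frac1{1+h_t}\Big].$$

The arithmetic–geometric mean inequality and Lemma A.3 give

$$\frac1T\sum_t\frac1{1+h_t}\ge\Big(\frac{\det C_0}{\det C_T}\Big)^{1/T}\ge e^{-\Gamma(\mu)/T}.$$

Thus $\mathbb EV(\widehat\theta)\ge G(\mu)$ for every $\mu$. □

### B.4 Proof of Theorem 4.3(ii)

Fix $\delta\in(0,\frac12]$. Constants in $O(\cdot)$ depend only on the bounds in the theorem, and $o(1)$ terms are taken at fixed $\delta$. We have $0\le V^*\le V(0)$, by letting $\mu\to\infty$ and by taking $\theta=0$ in (6), respectively.

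**Choosing the multiplier.** For $M=\Pi(\tau I-B_\mu)_+$ as in Lemma A.3, put $\gamma=\Gamma(\mu)/T$ and

$$v=V(\vartheta_0)+\frac{\sigma^2e^{-\gamma}}{4T}\operatorname{tr}\big[S\big(B_\mu^{-1}-(B_\mu+M)^{-1}\big)\big]\ge0.$$

Because $\mu S\preceq B_\mu$,

$$\mu\operatorname{tr}\big[S\big(B_\mu^{-1}-(B_\mu+M)^{-1}\big)\big]\le\operatorname{tr}\big[M(B_\mu+M)^{-1}\big]\le\operatorname{rank}M\le T.\tag{10}$$

We claim that some pair $(\mu,\Pi)$ with $\mu\in[\delta,1/\delta]$ satisfies

$$v\le V^*+O(\delta),\qquad \mu(G(\mu)-v)\le O(\delta).\tag{11}$$

The allowed $\Pi$ are the rank-$\nu$ orthogonal projections minimizing $\operatorname{tr}(\Pi B_\mu)$, so the pairs form a compact set. For each $\mu$, the only freedom is a subspace of fixed dimension within the eigenspace of $\eta_\nu$. Each fiber is thus a connected Grassmannian. A compact set with nonempty connected fibers over an interval is connected. Since $G-v$ is continuous on it, one of three cases holds.

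- If $v=G(\mu)$ at some pair, choose that pair.
- If $v<G(\mu)$ everywhere, take $\mu=\delta$. Then $v\le V^*$ and $\mu(G-v)\le\delta V(0)$.
- If $v>G(\mu)$ everywhere, take $\mu=1/\delta$. The inequality $J_0(\vartheta_0)\le J_0(\theta_V)$ and (10) give $v\le\delta(q(\theta_V)-\min q+\sigma^2/4)$.

Each case gives (11). Fix such a pair.

**The first $N$ queries.** Apply Lemma A.4 with $M'=(1-\delta^2)M$, $N=T-2-\lceil\sqrt{TL}\rceil$, and the constraints (4). Since $L=o(T)$, we have $N/T\to1$ and $\log(1+h_t)=g+o(1)$ uniformly in $t$. Concavity of the log determinant gives $(1-\delta^2)\gamma\le g\le\gamma$. Hence $0\le e^{-g}-e^{-\gamma}\le\delta^2\gamma e^{-\gamma/2}\le\delta^2$, and

$$\frac1{1+h_t}=e^{-\gamma}+O(\delta^2)+o(1).\tag{12}$$

Put $\Delta_t=\mu\operatorname{tr}[S(C_{t-1}^{-1}-C_t^{-1})]$. It lies in $[0,1]$ because $\mu S\preceq C_{t-1}$. The first constraint in (4) sets $\pi_t=0$, and the second cancels the linear term in $V(\vartheta_t)-V(\vartheta_{t-1})$. Lemma A.1 therefore gives the exact identities

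$$\min J_N=\min J_0-\frac1{4T}\sum_{t\le N}\frac{y_t^2h_t}{1+h_t},\qquad \mu V(\vartheta_N)=\mu V(\vartheta_0)+\frac1{4T}\sum_{t\le N}\frac{y_t^2\Delta_t}{1+h_t}.\tag{13}$$

Consider $T^{-1}\sum_{t\le N}(y_t^2-\sigma^2)a_t$ for the three choices $a_t=1$, $h_t/(1+h_t)$, and $\Delta_t/(1+h_t)$. Each is a martingale sum with variance $O(1/T)$. The event $\mathcal E$ that all three are at most $T^{-1/4}$ in magnitude has probability $1-O(T^{-1/2})$. On $\mathcal E$, replacing $y_t^2$ by $\sigma^2$ in (13) costs $o(1)$. By (10), $\sum_t\Delta_t\le T$, so substituting (12) costs $O(\delta^2)+o(1)$.

The sum of the $\Delta_t$ telescopes to $\mu\operatorname{tr}[S(B_\mu^{-1}-C_N^{-1})]$. It remains to replace $C_N$ by $B_\mu+M$. Using $\mu S\preceq C_N\preceq B_\mu+M$ and $1-z\le-\log z$,

$$\begin{aligned}0\le\mu\operatorname{tr}\big[S\big(C_N^{-1}-(B_\mu+M)^{-1}\big)\big]&\le\operatorname{tr}\big[I-C_N(B_\mu+M)^{-1}\big]\\&\le\log\frac{\det(B_\mu+M)}{\det C_N}=T\gamma-\sum_{t\le N}\log(1+h_t).\end{aligned}$$

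After multiplication by $e^{-\gamma}/T$, this is at most $(\delta^2+1-N/T)\gamma e^{-\gamma}+o(1)=O(\delta^2)+o(1)$. We have shown that on $\mathcal E$,

$$\min J_N=\mu G(\mu)+O(\delta^2)+o(1),\qquad \mu V(\vartheta_N)=\mu v+O(\delta^2)+o(1).$$

Combining these with (11), $\mu\ge\delta$, and $Q_N=J_N-\mu V$ gives, far enough along the sequence,

$$V(\vartheta_N)\le V^*+O(\delta),\qquad Q_N(\vartheta_N)\le O(\delta).\tag{14}$$

**The closing query.** Set $x_t=0$ for $N<t<T$, so that $Q_{T-1}=Q_N$. In the notation of Lemma A.2, the current head is $\theta_c=W^{-1}b'$, and

$$Q_N(\theta)=\|\theta-\theta_c/2\|_W^2-\varrho^2,\qquad \varrho=\|\theta_c\|_W/2.$$

If $\varrho^2\le\delta$, set $x_T=0$. On $\mathcal E$, (14) then gives $\|\widehat\theta-\vartheta_N\|_W=O(\sqrt\delta)$.

Otherwise, let $\theta'$ be the $W$-projection of $\vartheta_N$ onto the ball $\{Q_N\le-\delta\}$. On $\mathcal E$, the projection distance is at most $\sqrt{\varrho^2+O(\delta)}-\sqrt{\varrho^2-\delta}=O(\sqrt\delta)$. Use the query of Lemma A.2 if $\|\xi_T\|^2\le\delta^2P$, and use zero otherwise. The power constraint then holds on every run.

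On $\mathcal E$ this query is eventually affordable. Both $\theta_c$ and $\theta'$ lie in $\{Q_N\le0\}$, so

$$\|\xi_T\|^2\le\frac{\|W(\theta_c-\theta')\|^2}{\delta}\le\frac{4\varrho^2\|W\|}\delta.$$

Maximizing the initial quadratic and each query's contribution separately gives

$$4\varrho^2=\max_\theta\{2\theta^\top b'-\theta^\top W\theta\}\le b^\top H^{-1}b+\frac1T\sum_{t\le N}y_t^2=O(1).$$

Also $\|W\|\le\|H\|+\tau\le\|H\|+\|B_\mu\|+P/\nu=o(P)$. Hence $\|\xi_T\|^2=o(P)$.

In both cases, $W\succeq\lambda I$ yields $\|\widehat\theta-\vartheta_N\|=O(\sqrt\delta+|y_T|/\sqrt T)$ on $\mathcal E$. Since $\sqrt V$ is Lipschitz and $V^*$ is bounded, (14) gives

$$\mathbb E[V(\widehat\theta)\mathbf 1_{\mathcal E}]\le V^*+O(\sqrt\delta)+o(1).$$

On every run, comparing (1) at $\widehat\theta$ and at $0$ gives $\|\widehat\theta\|^2=O(1+T^{-1}\sum_ty_t^2)$. Thus $V(\widehat\theta)$ is bounded in $L^2$, and $\mathcal E^c$ contributes $o(1)$ by Cauchy–Schwarz. All estimates are uniform over the allowed oracles. Letting $\delta\to0$ sufficiently slowly completes the proof. □

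### B.5 Proof of Corollary 4.4

Since $q(0)=0$, convex duality gives $U(a)=\sup_{\mu>0}\min_\theta\{V+(q-a)/\mu\}$ for every $a>0$. In particular, $U(\sigma^2/4)\le V^*$. Testing (6) on $\{q\le0\}$ gives $V^*\le U(0)$.

(a) The identity $Q_T(\widehat\theta)=0$ and the inequality $z(y-z)\le y^2/4$ give $q(\widehat\theta)\le\sigma^2/4$. This proves the first claim.

For the second, fix $\delta>0$. Equal power allocation shows $\Gamma(\mu)\ge\nu\log(1+P/(\nu\|B_\mu\|))$. Hence $\epsilon=\sup_{\mu\le1/\delta}e^{-\Gamma(\mu)/T}\to0$. Let $\theta^\dagger$ attain $U(\sigma^2/4)$; it is bounded because $H\succeq\lambda I$. Convexity gives $q((1-\epsilon)\theta^\dagger)\le(1-\epsilon)\sigma^2/4$. So for $\mu\le1/\delta$,

$$G(\mu)\le V((1-\epsilon)\theta^\dagger)=U(\sigma^2/4)+o(1).$$

For $\mu>1/\delta$, we have $G(\mu)\le\delta|q(\theta_V)|$. Let $\delta\to0$.

(b) Jensen's inequality gives $\Gamma(\mu)\le\nu\log(1+P/(\nu\lambda))$ for all $\mu$. Thus $V^*\ge U(a)$ with $a=\sigma^2\nu\log(1+P/(\nu\lambda))/(4T)\to0$. Every point of $\{q\le a\}$ is within $\sqrt{a/\lambda}$ of $\{q\le0\}$, so $U(a)=U(0)+o(1)$. □

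**Relation to prior work.** Storing answers in successive digits resembles the standard adversary for thresholds in the mistake-bound model (Littlestone, 1988) and feedback coding (Schalkwijk & Kailath, 1966). Testing stationarity along the head is the device behind the bounds of Liu & Zhu (2016) and Lu et al. (2023). Adding a fixed amount to a self-normalized sum with each query follows Chen et al. (2026). Without its online constraints, Lemma A.4 is a form of the geometric mean decomposition (Jiang et al., 2005). The steps added here are the final batch that enforces delayed placements, the constrained equal-leverage design, and the zero-influence condition that makes the reference loss telescope to the value in the lower bound.
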